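# On the limits of heavy-tailed elliptical envelopes for a spatial Poisson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haran and Tierney (2012) dominate the Besag–York–Mollié posterior by a multiple of a heavy-tailed proposal. The multiple is the cost of their rejection sampler and fixes the convergence rate of their independence chain. We determine how small it can be made when the precision parameters may have any proposal and the random effects any unimodal elliptical one. We consider connected maps of $N$ regions with bounded degrees, counts of a common order $m$ exceeding a constant, and observed log relative risks that are bounded and vary between neighbours. As $N,m\to\infty$, we find the leading term of the logarithm of the optimal constant, up to $O(\log N)$. The constant grows with the counts until $m$ is about $\sqrt N$, and is polynomial in $N$ if and only if $m\gtrsim N^3/\log^2N$. For mixtures of $N^a$ components, with $a\ge2$ fixed, the threshold is $N^2/\log^2N$. We also show that one zero count destroys geometric ergodicity of the original sampler, provided one of the two gamma shape parameters is below $N/2$.

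## 1 Introduction

Sample-based inference for a posterior density $\pi$ is simplest when there is a proposal $r$ with $\pi\le Br$. Rejection sampling then gives exact draws, and the independence Metropolis–Hastings chain is uniformly ergodic. Haran and Tierney (2012) obtained such a proposal for the disease mapping model of Besag, York and Mollié (1991). They draw the two precision parameters first, and then draw all $2N$ random effects from a multivariate $t$ distribution.

Their theorem says only that $B$ is finite. Their rejection sampler worked in 176 dimensions and was impractical in 910, and they suggest that better approximations would give better samplers. There is much to adjust: the proposal for the precisions, and the centre, shape matrix and tails of the proposal for the random effects.

In this paper we optimize over all of these at once. We assume bounded degrees, counts of a common, sufficiently large order $m$, and bounded observed log risks that vary between neighbours. We show that:

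1. For $m\le\sqrt N$, the optimal constant is $m^{N/2}e^{O(N)}$. A proposal built essentially from the prior attains this.
2. For $m\ge\sqrt N$, its logarithm is, to leading order and up to $O(\log N)$, an explicit sum over regions. The constant is polynomial exactly when $m\gtrsim N^3/\log^2N$.
3. Mixtures of polynomially many elliptical components can lower this threshold by a factor of order $N$, and by no more.
4. With the shape matrix of Haran and Tierney, $B\ge N^{N/2}e^{-O(N)}$ for $m\le\sqrt N$.

Separately, that shape matrix gives $B=\infty$ if a count is zero and one gamma shape parameter is below $N/2$.

The main tool is a geometric lemma that computes the best elliptical envelope of certain product densities from their values on the coordinate axes. It reflects the cause of the difficulty. The Poisson likelihood is skewed, so the level sets of the posterior extend unusually far in each direction in which a single region has low risk. An ellipsoid has to cover all $N$ of these directions together.

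Section 2 gives background and Section 3 describes the model and assumptions. Section 4 states the results and Section 5 applies them to polynomially growing counts. Section 6 is a discussion. Derivations and proofs are in the appendices.

## 2 Background

### 2.1 Rejection sampling and independence chains

For probability densities $\pi$ and $r$, let
$$B(r)=\operatorname{ess\,sup}\pi/r .$$
A rejection sampler with proposal $r$ needs at least $B(r)$ proposals per draw on average. The independence chain is uniformly ergodic if $B(r)<\infty$ and is not geometrically ergodic otherwise (Mengersen and Tweedie, 1996, Theorem 2.1). In the first case its worst-case geometric rate is exactly $1-1/B(r)$ (Wang, 2022).

### 2.2 Elliptical densities

We call a density on $\mathbb R^d$ *elliptical* if it is a non-increasing function of $\|z-\xi\|$, where $\|z\|^2=z^TAz$ and $A$ is positive definite. Unimodality is thus part of the definition. We call $\xi$ the centre and $A$ the shape matrix, and we scale $A$ so that $\det A=1$. The unit ball of $\|\cdot\|$ then has the Euclidean volume $\omega_d$. Normal densities, multivariate $t$ densities and all other scale mixtures of a normal are elliptical. The class is invariant under invertible affine maps.

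We write $|\cdot|$ for the Euclidean norm and $\gamma_d$ for the standard normal density.

## 3 The spatial Poisson model

The counts are conditionally independent, with
$$Y_i\sim\text{Poi}(E_ie^{\theta_i+\phi_i}),\qquad i=1,\dots,N .$$
The $\theta_i$ are independent $N(0,1/\tau_h)$. The vector $\phi$ has the improper density $\tau_c^{(N-1)/2}\exp(-\tau_c\phi^TQ\phi/2)$, where $Q$ is the Laplacian of the adjacency graph, which we take to be connected. The precisions $\tau=(\tau_h,\tau_c)$ have independent gamma priors with shapes $\alpha_h,\alpha_c$ and joint density $p(\tau)$. Put $\Theta=(\theta,\phi)$ and $d=2N$, and let $\pi(\tau,\Theta)$ be the posterior.

Let $\hat\mu_i=\log(Y_i/E_i)$. For a fixed $K$ we use the following conditions.

- **(C1)** Every region has at most $K$ neighbours.
- **(C2)** For some $m\ge1$ and all $i$, $\;m\le Y_i\le Km$ and $|\hat\mu_i|\le K$.
- **(C3)** $\hat\mu^TQ\hat\mu=\sum_{i\sim j}(\hat\mu_i-\hat\mu_j)^2\ge N/K$.

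One example is a square lattice with $E_i=m$ and counts alternating between $m$ and $2m$. Condition (C3) excludes nearly flat risk surfaces, for which the prior may dominate the likelihood.

The letters $c$ and $C$ denote positive constants that depend only on $K$ and the gamma priors and may change from line to line. "Large" means larger than such a constant.

## 4 Optimal envelopes

Define
$$B_M=\inf B(r),\qquad r(\tau,\Theta)=r_1(\tau)\,r_2(\Theta\mid\tau),$$
where $r_1$ is any density and $r_2(\cdot\mid\tau)$ is any mixture of at most $M$ elliptical densities. The weights, centres, shapes and radial profiles may all depend on $\tau$ and on the data. The case $M=1$ contains the proposal of Haran and Tierney, as well as independence proposals built on the conditional Gaussian approximations of Knorr-Held and Rue (2002).

The closest earlier result we know is due to Chan (2026, Section 2.2). For state space models with fixed parameters, including Poisson models, he shows that a Gaussian envelope cannot have more diagonal curvature than the prior, and he discusses the resulting exponential cost. That argument rests on Gaussian tails and does not apply to $t$ proposals. Katsevich (2023) gives sharp bounds on the total variation error of the Laplace approximation. Brown (2026) and Pitt (2026) analyse independence chains with Laplace proposals in growing dimension. These papers concern typical values of $\pi/r$ for a specified approximation, whereas $B_M$ concerns the largest value for the best one. In convex geometry, Ivanov and Tsiutsiurupa (2021) study smallest elliptical majorants with a fixed radial profile. We know of no earlier determination of the size of $B_M$.

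### 4.1 A single elliptical component

Let $\psi(u)=e^u-1-u$ and
$$H(s)=\max_{y>0}\Big\{\log y+\tfrac12-\frac{\psi(-y\sqrt s)}{s}\Big\},\qquad S=\sum_{i=1}^NH(2N/Y_i).$$
Appendix A shows that $H$ is increasing, that $H(s)\sim\sqrt s/6$ as $s\to0$, and that $H(s)=\frac12\log s-\frac12+o(1)$ as $s\to\infty$.

**Proposition 1.** *Assume (C1)–(C3), with $N$ and $m$ large.*

*(a) If $m\le\sqrt N$, then $\big|\log B_1-\frac N2\log m\big|\le CN$.*

*(b) If $m\ge\sqrt N$, then*
$$|\log B_1-S|\le C\Big(\frac Nm+\frac{N^2}{m^2}+\log N\Big).$$

*Both upper bounds are attained with $r_2$ a multivariate $t$ density with two degrees of freedom.*

*Proof.* See Appendix B. ∎

To this accuracy, the $t$ family chosen by Haran and Tierney cannot be improved by any other elliptical family.

### 4.2 Mixtures

A standard response to a poor $t$ approximation is to fit a mixture (Hoogerheide, Kaashoek and van Dijk, 2007). The next result measures the gain.

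**Proposition 2.** *Assume (C1)–(C3), with $N$ and $m$ large, and let $M\ge N^2$. Then*
$$\log B_M\ge c\min\Big\{N,\frac{N^2}{m\log M}\Big\}-C\log M .$$
*If $m/N$ is also large, then*
$$\log B_M\le \frac{CN^2}{m\log M}+C\log M .$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *Consider a sequence of data sets satisfying (C1)–(C3), with $N\to\infty$ and $m$ large. Then $B_1=N^{O(1)}$ if and only if $N^3/\log^2N=O(m)$. If $M=\lceil N^a\rceil$ with $a\ge2$ fixed, then $B_M=N^{O(1)}$ if and only if $N^2/\log^2N=O(m)$.*

*Proof.* The second statement is immediate from Proposition 2. Since $B_1\ge B_{N^2}$, it also shows that $B_1$ is superpolynomial when $m\le N$. For $m\ge N$, Proposition 1 gives $\log B_1=S+O(\log N)$, and $S$ is of order $N^{3/2}/\sqrt m$. ∎

### 4.3 The original shape matrix

Haran and Tierney use a shape matrix proportional to
$$\Omega_\tau=\begin{pmatrix}V^{-1}+\tau_hI&V^{-1}\\V^{-1}&V^{-1}+\tau_c(Q+\delta_0I)\end{pmatrix}.$$
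Here $V^{-1}=\operatorname{diag}(Y_i)$, with zero counts replaced by $1/2$. We allow any $\delta_0\in[0,1]$, so that the version with their small regularization of $Q$ is covered.

**Proposition 3.** *Let $r_1$ be arbitrary. Let $r_2(\cdot\mid\tau)$ be elliptical with shape proportional to $\Omega_\tau$, and with any centre and radial profile.*

*(a) Under (C1)–(C3) with $1\le m\le\sqrt N$, we have $B(r)\ge c^NN^{N/2}$.*

*(b) For any connected map, suppose that some but not all counts are zero and that $\min(\alpha_h,\alpha_c)<N/2$. Then $B(r)=\infty$, and the independence chain is not geometrically ergodic.*

*Proof.* See Appendix B. ∎

The proof of Haran and Tierney's Proposition 1 uses $Y_i>0$, although their construction provides for zero counts. Part (b) shows that positivity cannot be dropped from their Propositions 1 and 2.

## 5 Application to polynomially growing counts

Table 1 lists the consequences of Propositions 1 and 2 when $m=N^\nu$.

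**Table 1.** Optimal constants under (C1)–(C3) as $N\to\infty$, with $M=\lceil N^a\rceil$ and $a\ge2$.

| Range of $\nu$ | $\log B_1$ | $\log B_M$ |
|---|---|---|
| $0<\nu\le1/2$ | $\sim\frac\nu2N\log N$ | at least $cN$ |
| $1/2<\nu<1$ | $\sim\frac{1-\nu}2N\log N$ | at least $cN$ |
| $\nu=1$ | $\sim S$, of order $N$ | at least of order $N/\log N$ |
| $1<\nu<2$ | $\sim\frac{\sqrt{2N}}6\sum_iY_i^{-1/2}$ | of order $N^{2-\nu}/\log N$ |
| $2\le\nu<3$ | $\sim\frac{\sqrt{2N}}6\sum_iY_i^{-1/2}$ | $O(\log N)$ |
| $\nu\ge3$ | $O(\log N)$ | $O(\log N)$ |

For $\nu<1/2$, more data make the best envelope worse. In the same range, Proposition 3(a) shows that the original shape matrix loses a superexponential factor to the prior-based proposal used in proving Proposition 1(a).

An accurate approximation also need not yield a usable envelope. When $m/N\to\infty$, a conditionally normal proposal converges to $\pi$ in total variation (see the end of Appendix B). At $m=N^2$, for instance, such a proposal is asymptotically exact, and yet every rejection sampler with one elliptical component needs $e^{c\sqrt N}$ proposals per draw.

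## 6 Discussion

Under (C1)–(C3), no tuning of a single elliptical proposal gives a polynomial envelope constant until the counts are nearly cubic in the number of regions. For mixtures of polynomial size they must be nearly quadratic. Efficient envelopes at smaller counts have to leave these families, as Chan's (2026) construction does for scalar state space models.

The results have three limitations. They are asymptotic, and we draw no numerical conclusion about the data sets of Haran and Tierney. They concern exact sampling and worst-case convergence, and a chain started at a typical point may behave much better. Finally, the upper bounds in Propositions 1(b) and 2 use the exact marginal posterior of $\tau$. They establish sharpness of the lower bounds and are not offered as algorithms.

## Appendix A. Marginal and conditional distributions

Assume (C1)–(C3), and put $t=\min(\tau_h,\tau_c)$. With $R=\tau_hI+\tau_cQ$, define
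$$w=\theta+\phi,\qquad v=R^{1/2}(\phi-\tau_hR^{-1}w),\qquad P=\tau_hI-\tau_h^2R^{-1}=\tau_h\tau_cQR^{-1}.$$
Completing the square gives $\tau_h|\theta|^2+\tau_c\phi^TQ\phi=w^TPw+|v|^2$. Let $\Delta_\tau^2$ be the product of the $N-1$ non-zero eigenvalues of $P$. In the new coordinates,
$$\pi(\tau,w,v)=Z^{-1}p(\tau)\Delta_\tau e^{-F(w)}\gamma_N(v),\qquad F(w)=\sum_iY_i\psi(w_i-\hat\mu_i)+\tfrac12w^TPw,\tag{1}$$
where $Z$ is the normalizing constant.

A non-zero eigenvalue $q\le2K$ of $Q$ corresponds to the eigenvalue $\{1/\tau_h+1/(\tau_cq)\}^{-1}$ of $P$. By the matrix-tree theorem, the non-zero eigenvalues of $Q$ have product at least one. Hence
$$ctQ\preceq P\preceq CtI,\qquad (ct)^{N-1}\le\Delta_\tau^2\le(Ct)^{N-1}.\tag{2}$$
The map $w\mapsto(P^{1/2}w,w_1)\in\mathbf 1^\perp\times\mathbb R$ is triangular in an eigenbasis of $P$ and has Jacobian $\Delta_\tau/\sqrt N$.

Let $w^*$ minimize the strictly convex function $F$, and set $\lambda_i=Y_ie^{w_i^*-\hat\mu_i}$ and $\epsilon_i=\lambda_i^{-1/2}$. Then
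$$G(u):=F(w^*+u)-F(w^*)=\sum_i\lambda_i\psi(u_i)+\tfrac12u^TPu .$$
Write $u_i=\epsilon_ix_i$ and $z=(x,v)\in\mathbb R^d$. Given $\tau$, the vector $z$ is an affine function of $\Theta$, with posterior density
$$f_\tau(z)=e^{\zeta}(2\pi)^{-N}e^{-G(u)-|v|^2/2},\qquad e^{-\zeta}=J\prod_i\Big(\frac{\lambda_i}{2\pi}\Big)^{1/2},\qquad J=\int e^{-G(u)}du.\tag{3}$$

We may work with one $\tau$ at a time. If $f_\tau\le b(\tau)r_2(\cdot\mid\tau)$, then choosing $r_1\propto\pi(\tau)b(\tau)$ gives
$$B(r)\le E_\pi b(\tau).\tag{4}$$
Conversely, if $B(r)<\infty$, then for almost every $\tau$,
$$f_\tau\le b(\tau)r_2(\cdot\mid\tau)\ \text{ a.e.},\qquad\text{where } b(\tau)=\frac{B(r)r_1(\tau)}{\pi(\tau)}\ \text{ and }\ E_\pi b(\tau)=B(r).\tag{5}$$

Finally, the maximum defining $H(s)$ is attained at $y=\rho/\sqrt s$, where $s=\rho(1-e^{-\rho})$. Substitution and differentiation give
$$H(s)=\tfrac12\log\frac{\rho}{1-e^{-\rho}}+\tfrac12+\frac1\rho-\frac1{1-e^{-\rho}},\qquad sH'(s)=\frac1{1-e^{-\rho}}-\frac1\rho-\tfrac12\in(0,\tfrac12).\tag{6}$$
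The asymptotics stated in Section 4.1 follow. The maximizer satisfies $y^2=\rho/(1-e^{-\rho})\le1+\rho\le2+s$.

## Appendix B. Proofs

The first two lemmas control the posterior under (C1)–(C3). The other two concern elliptical and normal densities in general.

**Lemma 1.** *For every $\tau$ and $i$, we have $|w_i^*|\le K$, $\;cm\le\lambda_i\le Cm$ and $|\log(\lambda_i/Y_i)|\le C\min(1,t/m)$. Moreover,*
$$-CN/m\le\zeta\le CN/m+CN\log(1+t/m).$$

*Proof.* The matrix $R$ is strictly diagonally dominant with non-positive off-diagonal entries, so $R^{-1}$ has non-negative entries. Thus $P$ has non-positive off-diagonal entries, and its rows sum to zero. The equation for the minimizer is
$$\lambda_i-Y_i=-(Pw^*)_i .$$
At an index where $w_i^*$ is largest, the right side is non-positive, so $w_i^*\le\hat\mu_i\le K$. The smallest coordinate is treated in the same way. Hence $|\log(\lambda_i/Y_i)|\le2K$. Also $|\lambda_i-Y_i|\le2KP_{ii}\le Ct$. This proves the first three claims.

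For the lower bound on $\zeta$, drop $P$ from $G$ and use Stirling's formula:
$$\int e^{-\lambda\psi(u)}du=\Gamma(\lambda)e^\lambda\lambda^{-\lambda}\le\sqrt{2\pi/\lambda}\;e^{1/(12\lambda)}.$$
For the upper bound, let the $u_i$ be independent $N(0,\sigma_i^2)$ with $\sigma_i^2=1/(\lambda_i+P_{ii})$. Jensen's inequality gives $\log J\ge\frac12\sum_i\log(2\pi e\sigma_i^2)-EG(u)$, and
$$EG(u)=\sum_i\big\{\lambda_i(e^{\sigma_i^2/2}-1)+P_{ii}\sigma_i^2/2\big\}\le N/2+CN/m .$$
Therefore $\zeta\le CN/m+\frac12\sum_i\log(1+P_{ii}/\lambda_i)$. ∎

**Lemma 2.** *We have $c^Nm^{-N/2}\le Z\le C^Nm^{-N/2}$. For each fixed $\kappa\ge0$ there is a constant $T$ such that, when $N$ and $m$ are large (depending also on $\kappa$), $\pi(t>T)\le e^{-N}$. If in addition $m\ge\sqrt N$, then*
$$E_\pi\big[(1+t/m)^{\kappa N};\,t>T\big]\le e^{-N}.$$

*Proof.* Write $Z=\int p(\tau)Z_\tau\,d\tau$, where $Z_\tau=\Delta_\tau\int e^{-F}=\Delta_\tau Je^{-F(w^*)}$. If $\tau\in[1,2]^2$ and $\max_i|w_i-\hat\mu_i|\le m^{-1/2}$, then $F(w)\le CN$. With (2), this gives the lower bound on $Z$.

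Put $s=\min(t,m)$. By (C3),
$$\sqrt{N/K}\le|Q^{1/2}w^*|+\sqrt{2K}\,|w^*-\hat\mu| .$$
Since the coordinates of $w^*-\hat\mu$ are bounded, it follows that
$$F(w^*)\ge cm|w^*-\hat\mu|^2+ct|Q^{1/2}w^*|^2\ge cNs .$$
Dropping $P$ from $G$ gives $\Delta_\tau J\le C^Nt^{(N-1)/2}m^{-N/2}$. Keeping instead $P$ and the single term $\lambda_1\psi(u_1)$, and using the Jacobian noted after (2), gives $\Delta_\tau J\le C^Nm^{-1/2}$. Together,
$$Z_\tau\le C^Nm^{-N/2}s^{(N-1)/2}e^{-cNs}.$$
The power of $s$ can be absorbed by changing $c$ and $C$. This proves the upper bound on $Z$, and also
$$\pi(\tau)\le p(\tau)\exp\{CN-cN\min(t,m)\}.$$
The bound on $\pi(t>T)$ follows for large $T$ and $m\ge T$.

In the last expectation, the range $T<t\le m$ contributes at most $2^{\kappa N}e^{CN-cNT}$. The range $t>m$ contributes at most $e^{CN-cNm}E_p(1+\tau_h)^{\kappa N}$. The gamma moment is $e^{O(N\log N)}$ and $m\ge\sqrt N$, so each contribution is at most $e^{-N}/2$ for large $T$ and $N$. ∎

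The axis suprema in the next lemma resemble those of the multivariate ratio-of-uniforms method (Wakefield, Gelfand and Smith, 1991).

**Lemma 3.** *Let $f>0$ be continuous on $\mathbb R^d$, and put $a_j=\sup_{s\in\mathbb R}|s|f(se_j)^{1/d}$.*

*(a) Every elliptical density $r$ satisfies $\omega_d\|z-\xi\|^dr(z)\le1$. Hence, if $f\le br$ a.e., then $b\ge\omega_d\|z-\xi\|^df(z)$ for every $z$.*

*(b) If $f$ is maximized at $0$, and $f\le br$ a.e. with $r$ elliptical, then $b\ge\omega_d\prod_ja_j/(d+1)$.*

*(c) Suppose $f(z)=\exp\{-\sum_jg_j(z_j)\}$, where each $g_j$ is convex, $g_j(0)=0$, and $g_j(s)/s^2$ is positive and non-decreasing on $\mathbb R\setminus\{0\}$. Then $f\le br$ for a multivariate $t$ density $r$ with two degrees of freedom and $b=13(d+2)\,\omega_d\prod_ja_j$.*

*Proof.* (a) The density $r$ is at least $r(z)$ on an ellipsoid of volume $\omega_d\|z-\xi\|^d$. The second inequality therefore holds almost everywhere, and by continuity everywhere.

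(b) Take any points $z_j=s_je_j$. By (a), and because $f(0)\ge f(z_j)$, both $\|z_j-\xi\|$ and $\|\xi\|$ are at most $\{b/(\omega_df(z_j))\}^{1/d}$. Substitute $z_j=(z_j-\xi)+\xi$ in $\det(z_1,\dots,z_d)$ and expand. Terms containing $\xi$ twice vanish, which leaves $d+1$ terms. Hadamard's inequality holds for $\|\cdot\|$ since $\det A=1$. Applying it to each term gives
$$\prod_j|s_j|\le(d+1)\frac b{\omega_d}\prod_jf(z_j)^{-1/d}.$$
Now optimize over the $s_j$.

(c) Let $D=d+2$ and $A_j=(D/d)a_j$. Given $z\ne0$, put $\ell=\sum_jg_j(z_j)$ and define $\rho_j>0$ by $g_j(-\rho_j)=\ell$. Then $z_j\ge-\rho_j$, so $g_j(z_j)\ge\ell z_j^2/\rho_j^2$. Summing gives $\sum_jz_j^2/\rho_j^2\le1$.

By convexity, $g_j(-\rho_jd/D)/d\le\ell/D$, and so $\rho_je^{-\ell/D}\le A_j$. Therefore $\sum_jz_j^2/A_j^2\le e^{2\ell/D}$. Since $\ell\ge0$ and $(1+1/D)^{D/2}\le\sqrt e$, we obtain
$$f(z)=e^{-\ell}\le\sqrt e\,\Big(\frac1D+\sum_j\frac{z_j^2}{A_j^2}\Big)^{-D/2}.$$
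The right side is a multiple of a $t$ density with two degrees of freedom. Its integral is $\sqrt e\,D\omega_d\prod_jA_j\le e^{5/2}D\omega_d\prod_ja_j$. ∎

Part (c) applies to $g(s)=s^2/2$. It also applies to $g(s)=\lambda\psi(s/\sqrt\lambda)$, because $\psi(u)/u^2=\int_0^1(1-y)e^{yu}dy$ is increasing. The corresponding values of $a_j$ are
$$\sqrt{d/e}\quad\text{and}\quad\sqrt{d/e}\;e^{H(d/\lambda)},\qquad\text{and}\qquad\omega_d(d/e)^N(2\pi)^{-N}=\frac{(N/e)^N}{N!}\in\Big[\frac1{e\sqrt N},1\Big].\tag{7}$$

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $X\in\mathbb R^d$ have independent coordinates, each with mean $0$, variance $1$, density at most $1/2$ and absolute value at most $L$. Then, for every normal density $q$ on $\mathbb R^d$,*
$$E\big[\{q(X)/\gamma_d(X)\}^{c_0/L^2}\big]\le1 .$$

*Proof.* Factor $q$ into its successive one-dimensional conditional densities, which are normal, and integrate out $X_d,\dots,X_1$ in turn. This reduces the claim to $d=1$. There $q/\gamma_1=e^{-\Xi/2}$, where
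$$\Xi=W-X^2-\log a,\qquad W=(\sqrt aX-b)^2,$$
for some $a>0$ and $b\in\mathbb R$. We show that $Ee^{-\sigma\Xi}\le1$ whenever $\sigma L^2>0$ is below an absolute constant. Note that $L\ge1$. Let $A_0$ be a large absolute constant.

Suppose first that $a+b^2>A_0$. If $a\ge81$, the density bound gives
$$E(ae^{-W})^{1/4}\le\sqrt\pi\,a^{-1/4}\le e^{-1/2}.$$
If $a<81$, Chebyshev's inequality bounds the same expectation by $3(324/b^2+e^{-b^2/16})$, which is at most $e^{-1/2}$ for large $A_0$. For $\sigma\le1/(8L^2)$ we have $Ee^{2\sigma X^2}\le1+4\sigma$. The Cauchy–Schwarz and Jensen inequalities then give
$$Ee^{-\sigma\Xi}\le\big(Ee^{2\sigma X^2}\big)^{1/2}\big\{E(ae^{-W})^{1/4}\big\}^{4\sigma}\le e^{2\sigma}e^{-2\sigma}=1 .$$

Suppose next that $a+b^2\le A_0$. Then, with absolute constants,
$$E\Xi=a-1-\log a+b^2\ge c\{(a-1)^2+b^2\},\qquad\Xi-E\Xi=(a-1)(X^2-1)-2\sqrt a\,bX .$$
Since $EX^4\le L^2$, we get $\operatorname{var}\Xi\le CL^2E\Xi$. Also $|\Xi-E\Xi|\le CL^2$. For small $\sigma L^2$, the inequality $e^{-y}\le1-y+y^2$ on $[-1,1]$ gives
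$$Ee^{-\sigma\Xi}\le\exp(-\sigma E\Xi+\sigma^2\operatorname{var}\Xi)\le1 .\qquad∎$$

### Proof of Proposition 1

*Upper bound in (a).* Use the coordinates $w_1-\hat\mu_1$ and $y=(P^{1/2}w,v)\in\mathbb R^{d-1}$. In (1), discard all likelihood terms but the first, and use $Y_1\ge1$. In these coordinates the posterior density is at most
$$Z^{-1}p(\tau)\sqrt N\exp\{-\psi(w_1-\hat\mu_1)-|y|^2/2\}.$$
By Lemma 3(c) and (7), the exponential is at most $C^N$ times a $t$ density. Taking $r_1=p$ gives $B_1\le C^N/Z\le C^Nm^{N/2}$.

*Upper bound in (b).* Drop $u^TPu$ from (3) and apply Lemma 3(c) and (7). This gives a $t$ envelope for $f_\tau$ with constant at most $CN\exp\{\zeta+\sum_iH(d/\lambda_i)\}$. Its parameters are continuous in $\tau$. By (6) and Lemma 1,
$$\Big|\sum_iH(d/\lambda_i)-S\Big|\le CN\min(1,t/m).\tag{8}$$
For a suitable constant $\kappa$ we may therefore take
$$b(\tau)=CNe^{S+CN/m}(1+t/m)^{\kappa N}.\tag{9}$$
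From now on, $T$ is the constant that Lemma 2 supplies for this $\kappa$. By (4),
$$B_1\le CNe^{S+CN/m}\big(e^{\kappa TN/m}+e^{-N}\big),$$
which is the required bound.

*Lower bounds.* Let $t\le T$, and suppose that $f_\tau\le br_2$ a.e. with $r_2$ elliptical. Apply Lemma 3(b), evaluating $f_\tau$ at $-y_i\sqrt d$ on the $x_i$ axis and at $\sqrt d$ on each $v_i$ axis. With $s_i=d/\lambda_i$, equations (3) and (7) and Lemma 1 give, for all $y_i>0$,
$$\log b\ge\sum_i\Big\{\log y_i+\tfrac12-\frac{\psi(-y_i\sqrt{s_i})}{s_i}-\frac{P_{ii}y_i^2}{2\lambda_i}\Big\}-\frac{CN}m-C\log N .$$
Here $P_{ii}\le C$.

For (a), take $y_i=\sqrt m$. Since $\psi(-\rho)\le\rho$ for $\rho\ge0$, the third term in braces has size at most $y_i/\sqrt{s_i}\le Cm/\sqrt N\le C$. The fourth is also bounded. Thus $\log b\ge\frac N2\log m-CN$.

For (b), let $y_i$ be the maximizer in $H(s_i)$, so that $y_i^2\le2+s_i$. With (8), this gives
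$$\log b\ge S-C(N/m+N^2/m^2+\log N).$$
Since $\pi(t\le T)\ge1/2$, equation (5) transfers both bounds to $B_1$. ∎

### Proof of Proposition 2

Write $k=\log M$.

*Lower bound.* We test the envelope at a random point whose coordinates have mean zero and variance one but are skewed to the left. The skewness makes the posterior large there, while Lemma 4 prevents any one component from benefiting.

By (5), it suffices to bound $b$ when $t\le T$ and $f_\tau\le br_2$ a.e., where $r_2$ is a mixture of at most $M$ elliptical densities. For a small constant $\delta$, set
$$L=\delta\min\Big\{\sqrt m,\frac N{k\sqrt m}\Big\}.$$
Since $m$ is large, we may assume $\delta\sqrt m\ge1$. If $L<1$, then $N^2/(mk)\le k/\delta^2$, and the claim follows from $B_M\ge1$. So let $L\ge1$. We have
$$L/\sqrt m\le\delta,\qquad kL^2\le\delta^2N,\qquad kL^2\le\delta NL/\sqrt m.\tag{10}$$
Until $\delta$ is fixed below, the constants do not depend on it.

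Let $X\in\mathbb R^d$ have independent coordinates. Each is the sum of a uniform variable on $[-1,1]$ and an independent mean-zero variable with values $-L$ and $2/(3L)$. Each coordinate then has mean $0$, variance $1$, density at most $1/2$ and absolute value at most $2L$, and
$$EX_i^3=\tfrac23\Big(\frac2{3L}-L\Big)\le-\frac{2L}9,\qquad EX_i^4\le4L^2,\qquad EX_i^6\le16L^4 .$$
Let $\xi_j$ and $\|\cdot\|_j$ be the centre and norm of the $j$th component. For small $\delta$, each of the following events has probability at least $0.9$:

- (i) $\;-\sum_{i\le N}\epsilon_iX_i^3\ge cNL/\sqrt m$;
- (ii) $\;\big||X|^2-2N\big|\le CL\sqrt N$;
- (iii) $\;\|X-\xi_j\|_j^2\ge|X|^2-CkL^2$ for every $j$.

The first two follow from Chebyshev's inequality and $L^2\le\delta^2N$. For the third, apply Lemma 4 to the normal densities $q_j(z)=(2\pi)^{-N}\exp(-\|z-\xi_j\|_j^2/2)$. By Markov's inequality and a union bound, with probability at least $0.9$,
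$$\frac{c_0}{8L^2}\big(|X|^2-\|X-\xi_j\|_j^2\big)\le\log(10M)\quad\text{for all }j .$$
Since $X$ has a density, we can fix a value at which (i)–(iii) hold and $f_\tau(X)\le br_2(X)$. For small $\delta$, it satisfies $N\le|X|^2\le3N$.

We compare $f_\tau(X)$ and $r_2(X)$ with $\gamma_d(X)$. For $\epsilon_i|x|\le1$,
$$\lambda_i\psi(\epsilon_ix)=x^2/2+\epsilon_ix^3/6+O(\epsilon_i^2x^4).$$
Also $\sum_iX_i^4\le4L^2|X|^2$, $\;u^TPu\le CN/m$ and $\zeta\ge-CN/m$. By (3) and (i),
$$\log\frac{f_\tau(X)}{\gamma_d(X)}\ge\frac{cNL}{\sqrt m}-\frac{CNL^2}m.\tag{11}$$

A mixture is at most its largest component. Lemma 3(a), (iii) and (10) therefore give
$$r_2(X)\le\omega_d^{-1}\big(|X|^2-CkL^2\big)^{-N}\le\omega_d^{-1}|X|^{-d}e^{CkL^2}.$$
With $y=|X|^2/2$, Stirling's formula and (ii) give
$$\omega_d|X|^d\gamma_d(X)=\frac{y^Ne^{-y}}{N!}\ge\frac{e^{-CL^2}}{e\sqrt N}.$$
As $\log N\le k$, we conclude that $r_2(X)\le e^{CkL^2}\gamma_d(X)$. Combining this with (11) and (10),
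$$\log b\ge(c-C\delta)NL/\sqrt m .$$
Fixing $\delta$ small proves the lower bound.

*Upper bound.* We dominate the cubic term of the log posterior by the maximum of a few quadratics. The set of directions comes from the blockwise approximation of a ball by a polytope (Kochol, 1994), rotated so that its vectors have small entries.

Let $n=\min(N,\lfloor k/4\rfloor)$. The real Fourier basis of $\mathbb R^N$ is orthonormal and has entries of size at most $\sqrt{2/N}$. Split it into $\lceil N/n\rceil$ groups of at most $n$ vectors. In the span of each group, take a $1/2$-net of the unit sphere with at most $5^n$ points. The union $\mathcal N$ consists of at most $N5^n\le M-1$ unit vectors. Every $y\in\mathbb R^N$ has a projection of length at least $|y|\sqrt{n/(2N)}$ on one of the spans. Hence
$$\max_{h\in\mathcal N}h^Ty\ge\tfrac12\sqrt{\frac n{2N}}\;|y|,\qquad\max_{h\in\mathcal N,\;i\le N}|h_i|\le\sqrt{\frac{2n}N}.\tag{12}$$

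Let $t\le T$. Since $m\ge N$, we have $\zeta\le C$. Consider first $|z|\le12\sqrt N$, and put $y_i=x_i^2-1$. By the Cauchy–Schwarz inequality and (12),
$$-\frac16\sum_i\epsilon_ix_i^3=-\frac16\sum_i\epsilon_ix_i(y_i+1)\le C\sqrt{\frac Nm}\,|y|+\frac{CN}{\sqrt m}\le\eta\max_{h\in\mathcal N}h^Ty+\frac{CN}{\sqrt m},$$
where $\eta=CN/\sqrt{mn}$. The inequality $\psi(u)\ge u^2/2+u^3/6$ holds for all real $u$, so
$$f_\tau(z)\le Ce^{CN/\sqrt m}\sum_{h\in\mathcal N}\gamma_d(z)e^{\eta h^Ty}.$$
Because $m/N$ is large, $\eta|h_i|\le C\sqrt{N/m}\le1/4$. Each summand is thus a multiple of a normal density, with integral
$$\prod_ie^{-\eta h_i}(1-2\eta h_i)^{-1/2}\le e^{2\eta^2}.$$

Now consider $|z|>12\sqrt N$. We use $\psi(u)\ge u^2/(2+|u|)$ and $\epsilon_i\le N^{-1/2}$ to obtain
$$G(u)+\frac{|v|^2}2\ge\frac{|z|^2}{2+|z|/\sqrt N}\ge3N+\frac{\sqrt N|z|}4 .$$
Since $(2\pi)^{-N}\int e^{-\sqrt N|z|/4}dz\le16^N\le e^{3N}$, one further elliptical component, with mass at most $C$, covers this region.

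Adding the components gives a mixture of at most $M$ elliptical densities with
$$\log b(\tau)\le C\Big(k+\frac N{\sqrt m}+\frac{N^2}{mn}\Big)\le C\Big(k+\frac{N^2}{mk}\Big).$$
The last step uses $2N/\sqrt m\le k+N^2/(mk)$, and the fact that either $n\ge ck$ or $N^2/(mn)=N/m\le1$.

For $t>T$ we use the single $t$ envelope (9). As $m/N$ is large, $S\le N$. By Lemma 2, these values of $\tau$ contribute at most $CN$ to (4). This proves the upper bound. ∎

### Proof of Proposition 3

Suppose $B(r)<\infty$. Of any two points $z,z'$, one is at distance at least $\|z-z'\|/2$ from the centre. By Lemma 3(a), for almost every $\tau$ and in any affine coordinates for $\Theta$,
$$B(r)r_1(\tau)\ge\omega_d\,2^{-d}\|z-z'\|^d\min\{\pi(\tau,z),\pi(\tau,z')\}.\tag{13}$$

(a) Put $\varepsilon=m^2/N\le1$ and $L=N/m$, and let $\tau\in[\varepsilon,2\varepsilon]^2$. In the coordinates $(w,v)$, take $z=(\hat\mu,0)$ and $z'=(\hat\mu-Le_1,0)$. At both points,
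$$F\le Y_1L+C\varepsilon(N+L^2)\le CN .$$
By (1), (2) and Lemma 2, both posterior values are at least $c^Np(\tau)(m\varepsilon)^{N/2}$.

For $\delta_0=0$, the quadratic form of $\Omega_\tau$ is $w^T(V^{-1}+P)w+|v|^2$. The extra term $\tau_c\delta_0|\phi|^2$ is at most $4w^TV^{-1}w+4\tau_h|\theta|^2$, so it increases the form by at most a factor of five. In either case the form has determinant at most $(Cm)^N$ in these coordinates. Hence
$$\|z-z'\|^d\ge(mL^2)^N(Cm)^{-N/2}.$$
Using $\omega_d\ge N^{-N}$ in (13), we get
$$B(r)r_1(\tau)\ge c^Np(\tau)\,\varepsilon^{N/2}(N/m)^N=c^Np(\tau)N^{N/2}.$$
Integrate over $[\varepsilon,2\varepsilon]^2$, which has prior mass at least $cN^{-\alpha_h-\alpha_c}$.

(b) Here the data are fixed, and constants may depend on them. The posterior is proper: keep one likelihood factor with a positive count, bound the others by constants, and integrate as in the upper bound of Proposition 1(a).

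Say $Y_1=0$, and suppose $\alpha_h<N/2$. For small $\varepsilon$, let $\tau\in[\varepsilon,2\varepsilon]\times[1,2]$. In the original coordinates $(\theta,\phi)$, take $z=0$ and $z'=(-\varepsilon^{-1/2}e_1,0)$. The first likelihood factor, $\exp(-E_1e^{\theta_1+\phi_1})$, is at least $e^{-E_1}$ at both points. Also $\tau_h|\theta|^2\le2$. Both posterior values are therefore at least $cp(\tau)\varepsilon^{N/2}$.

The determinant of $\Omega_\tau$ is bounded on this rectangle, and its first diagonal entry is at least $1/2$. So $\|z-z'\|^d\ge c\varepsilon^{-N}$. Integrating (13) over the rectangle gives
$$B(r)\ge c\,\varepsilon^{\alpha_h-N/2},$$
which is a contradiction as $\varepsilon\to0$.

If instead $\alpha_c<N/2$, take $\tau\in[1,2]\times[\varepsilon,2\varepsilon]$ and $z'=(0,-\varepsilon^{-1/2}e_1)$, and argue in the same way. The statement about the chain follows from the theorem of Mengersen and Tweedie quoted in Section 2.1. ∎

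### The total variation claim of Section 5

Take $r_1=\pi(\tau)$ and $r_2=\gamma_d$ in the coordinates $z$. For $t\le T$, equation (3) and Lemma 1 give
$$\int\gamma_d\log\frac{\gamma_d}{f_\tau}=-\zeta+\sum_i\Big\{\lambda_i\big(e^{1/(2\lambda_i)}-1\big)-\frac12+\frac{P_{ii}}{2\lambda_i}\Big\}\le\frac{CN}m .$$
By Pinsker's inequality and Lemma 2, $\|\pi-r\|_{TV}\le C\sqrt{N/m}+e^{-N}$.

## References

Besag, J., York, J. and Mollié, A. (1991). Bayesian image restoration, with two applications in spatial statistics. *Annals of the Institute of Statistical Mathematics*, 43, 1–20.

Brown, A. (2026). Convergence of independence Metropolis-Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.

Chan, J. C. C. (2026). Exact rejection sampling for non-Gaussian state space models. arXiv:2608.21619.

Haran, M. and Tierney, L. (2012). On automating Markov chain Monte Carlo for a class of spatial models. arXiv preprint, May 2012.

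Hoogerheide, L. F., Kaashoek, J. F. and van Dijk, H. K. (2007). On the shape of posterior densities and credible sets in instrumental variable regression models with reduced rank. *Journal of Econometrics*, 139, 154–180.

Ivanov, G. and Tsiutsiurupa, I. (2021). Functional Löwner ellipsoids. *Journal of Geometric Analysis*, 31, 11493–11528.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

Knorr-Held, L. and Rue, H. (2002). On block updating in Markov random field models for disease mapping. *Scandinavian Journal of Statistics*, 29, 597–614.

Kochol, M. (1994). Constructive approximation of a ball by polytopes. *Mathematica Slovaca*, 44, 99–105.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*, 24, 101–121.

Pitt, M. K. (2026). Autoregressive proposals based upon Laplace approximations. arXiv:2612.17215.

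Wakefield, J. C., Gelfand, A. E. and Smith, A. F. M. (1991). Efficient generation of random variates via the ratio-of-uniforms method. *Statistics and Computing*, 1, 129–133.

Wang, G. (2022). Exact convergence analysis of the independent Metropolis-Hastings algorithms. *Bernoulli*, 28, 2012–2033.
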